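# Entropy Resampling Mixes Ballistically: A Diameter Bound and the Exact Speed of MASEM

Claude

*Autonomous unpublished manuscript*

## Abstract

Samplers for constrained sets rely on local Markov kernels, whose speed is limited by a spectral gap. MASEM, introduced by Braun, Burghoff and Toussaint, alternates such a kernel with resampling by $k$-nearest-neighbor distances. Its analysis assumes infinitely many particles and a kernel that equilibrates each connected component between resampling steps. We show that neither assumption is needed, because the resampling performs the mixing itself.

Let the kernel take steps of size $\sigma$ on a $p$-dimensional set of volume $S$, and let the number $N$ of particles exceed $S/\sigma^p$ by a polylogarithmic factor. For every fixed $k$ and every temperature $0<\tau\le p$, the particles are nearly uniform after $D/\sigma+O(\log^2N)$ iterations, where $D$ is the largest intrinsic distance to the initially populated region. No spectral gap enters, and the kernel need not preserve the target: only its one-step error appears. For kernels with Gaussian tails we identify the scaling limit. The particles are uniform on a geodesic neighborhood of their initial support, whose radius grows by
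$$\sigma\sqrt{2(\tau/p)\log(N\sigma^p/S)}$$
per iteration. No resampling rule can exceed the speed $\sigma\sqrt{2\log N}$.

## 1 Introduction

Uniform samples from an implicitly defined set are needed in motion planning, grasp generation and Bayesian inference. A local sampler moves a short distance $\sigma$ along the set and repeats. Crossing the set by diffusion takes order $\sigma^{-2}$ steps, a narrow passage can take much longer, and other components are never reached.

Braun, Burghoff and Toussaint [1] address the last difficulty with Manifold Sampling via Entropy Maximization (MASEM). They run $N$ chains and periodically resample them with weights $\varepsilon^\tau$, where $\varepsilon$ is the distance to the $k$-th nearest particle. They prove that the component masses converge geometrically when $N=\infty$ and the kernel returns uniform samples within each component at every iteration.

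That hypothesis assumes that sampling on a connected set is already solved. The experiments in [1] suggest that much more is true. MASEM also converges faster on a connected set, it improves kernels that distribute particles poorly, and it often works with only five kernel steps per iteration. This raises the question of what entropy resampling does when the kernel is far from mixing.

The mechanism is as follows. Let $n=N\sigma^p/S$ be the mean number of particles in a cell of side $\sigma$. In the bulk of the cloud, neighbor distances are about $\sigma n^{-1/p}$, while at its edge they are about $\sigma$. An edge particle therefore has about $n^{\tau/p}$ children, the farthest of which lands at distance $\sigma\sqrt{2(\tau/p)\log n}$. That child is again at the edge, so the advance is linear in time. Behind the edge, resampling flattens the density at a rate that does not depend on the global geometry. We prove that this picture is exact to first order:

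- **A diameter bound (Theorem 1).** We give a non-asymptotic total variation bound for finite $N$ and fixed $k$, including $k=1$. Its constants depend neither on a spectral gap, nor on the number of components, nor on the ambient dimension. It covers biased kernels and non-uniform targets.
- **The exact speed (Theorem 2).** We determine the limiting law of the particles at every time on the ballistic scale.
- **A speed limit for all resampling rules (Proposition 1).** For $N=\sigma^{-a}$ with $a>p$, MASEM is within an explicit constant factor of the fastest possible rule. At $\tau=p$ this factor tends to one as $a\to\infty$.

## 2 Related Work

**Constrained and Multimodal Sampling.** Quantitative guarantees usually assume that local dynamics mix. Vempala and Wibisono [2] sample nonconvex bodies at a cost proportional to the Poincaré constant. Lee and Santana-Gijzen [3] balance modes under local Poincaré inequalities, and finite-sample bounds for sequential Monte Carlo involve the gaps or mixing times of the kernels [4]. Wang and Han [5] connect components through a tubular relaxation. Non-reversible lifts can remove diffusive behavior, but remain subject to a conductance bound [6].

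**Density-Dependent Selection.** Reweighting by a negative power of the current density appears in Skew-Fit [7], and expanding sparsely sampled regions goes back at least to the planner of Hsu, Latombe and Motwani [8]. The results closest to Theorem 1 are the gap-independent rates for birth–death dynamics [9, 10] and teleporting walkers [11]. These rates concern mean-field equations, and are either asymptotic or require a lower bound on the density. They do not say how long a finite population needs to enter an empty region. Behind the front we use the same contraction $\rho\mapsto\rho^{1-\tau/p}$ as [1, 7].

**Fronts and Nearest-Neighbor Statistics.** The principle that a front's speed is decided where the population drops to one particle is due to Brunet and Derrida [12]; see also [13]. In those models the speed has a finite limit, whereas here it diverges with $N$. Our speed limit uses the first-moment method for branching random walks [14]. Lemma 4 is a quantitative form of the Poisson approximation for nearest-neighbor sums [15]. We know of no earlier diameter bound or shape theorem for nearest-neighbor resampling.

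## 3 Preliminaries & Notation

Let $\Sigma\subset\mathbb R^d$ be compact and let $p\ge1$ be an integer. Write $\mu$ for the $p$-dimensional Hausdorff measure on $\Sigma$, $S=\mu(\Sigma)$, and $V_p$ for the volume of the unit ball in $\mathbb R^p$. The set $B(x,r)$ is the open Euclidean ball intersected with $\Sigma$, and $F^r=\{x\in\Sigma:\operatorname{dist}(x,F)\le r\}$. The intrinsic distance $d_\Sigma$ is the infimum of the lengths of paths in $\Sigma$, and is infinite between components. Fix $\kappa\ge1$.

**Assumption 1 (Regular volume).** For $x\in\Sigma$, we have $\mu(B(x,r))\le\kappa r^p$ for all $r>0$, and $\mu(B(x,r))\ge r^p/\kappa$ for $r\le\operatorname{diam}\Sigma$.

This is Ahlfors regularity. It permits disconnected sets and arbitrarily narrow openings.

The sets of [1], which we call *LICQ sets*, are the nonempty bounded sets $\{h=0,\ g\le0\}$ whose constraints have Lipschitz derivatives and whose active gradients are linearly independent at every feasible point. With $m$ equalities, $p=d-m$. Define
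$$\omega_r(x)=\sup_{0<s\le r}\left|\frac{\mu(B(x,s))}{V_ps^p}-1\right|.$$

**Lemma 1.** *Let $\Sigma$ be an LICQ set.*

*(a) Assumption 1 holds for some $\kappa$.*

*(b) $\int\omega_r\,d\mu=O(r)$.*

*(c) $d_\Sigma(x,y)\le(1+O(|x-y|))|x-y|$ uniformly for sufficiently close $x,y$.*

*(d) For nonempty closed $A\subseteq\Sigma$ and $0<s<\infty$, the set $\{d_\Sigma(\cdot,A)=s\}$ is $\mu$-null.*

Our target is a probability measure $\Pi=\pi\mu/S$ with $1/\kappa\le\pi\le\kappa$. Uniform sampling is the case $\pi\equiv1$.

## 4 Entropy Resampling with a Local Kernel

Fix $k\ge1$ and $\tau\in(0,p]$, and put $\beta=\tau/p$. Let $K(x,y)$ be a Markov transition density with respect to $\mu(dy)$. It represents all the motion between two resampling steps.

> **Algorithm 1.** Start from any probability measure $\nu_0$ on $\Sigma$. For $t=1,2,\dots$:
>
> 1. Draw $N$ parents independently from $\nu_{t-1}$. Move each independently by $K$, obtaining generation $X_t^1,\dots,X_t^N$.
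> 2. Let $\varepsilon_t^i$ be the distance from $X_t^i$ to its $k$-th nearest neighbor in this generation. Set $w_t^i=(\varepsilon_t^i/\sigma)^\tau\pi(X_t^i)^\beta$ and $W_t=\sum_iw_t^i$.
> 3. Set $\nu_t=W_t^{-1}\sum_iw_t^i\delta_{X_t^i}$.

The factor $\sigma$ cancels in step 3. For $\pi\equiv1$ this is Algorithm 1 of [1], where $\nu_0$ is the law of a projected Gaussian, and it does not use the value of $p$. Given the past, generation $t$ is i.i.d. with density
$$\rho_t(y)=\int K(x,y)\,\nu_{t-1}(dx).$$
We identify $\rho_t$ with the measure $\rho_t\mu$.

**Assumption 2 (Local kernel).** For a step size $0<\sigma\le\operatorname{diam}\Sigma$:

1. $\sigma^pK(x,y)\le\kappa\exp(-|x-y|^2/(\kappa\sigma^2))$.
2. $\sigma^pK(x,y)\ge1/\kappa$ whenever $|x-y|\le\sigma$.
3. The function $\psi=1/\log(e\kappa/(\sigma^pK))$, set to $0$ where $K=0$, is $(\kappa/\sigma)$-Lipschitz in each argument.

The last condition admits both Gaussian kernels and the standard compactly supported bump function. We assume neither reversibility nor invariance. Section 6 gives examples.

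## 5 Theoretical Analysis

This section states the results and outlines the arguments. Appendix A contains the complete proofs.

### 5.1 Preliminaries

Put
$$\ell=\log N,\qquad n=N\sigma^p/S,\qquad q=\ell^{3p+8},\qquad\lambda_t=N\sigma^p\rho_t .$$
Thus $\lambda_t$ is the expected number of particles per volume $\sigma^p$, and its average over $\Sigma$ is $n$. The *populated set* is $E_t=\{\lambda_t\ge q\}$. The set $E_1$ is deterministic. It meets every component whose initial mass is at least $q/n$ times its share of the volume.

Call $(x,y)$ a *hop* if $\sigma^pK(x,y)\ge q^2n^{-\beta}$. Let $H$ be the least integer such that every point of $\Sigma$ can be reached from $E_1$ in at most $H$ hops. Hops may cross gaps between components.

With $r_N=(\ell^3S/N)^{1/p}$, our error term is
$$\Delta=\|\Pi K-\Pi\|_{\rm TV}+\frac1S\int\omega_{r_N}\,d\mu+\zeta,\qquad\zeta=\ell^{p+6}n^{-1/\max(p,2)}.$$
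Its three parts are the one-step bias of the kernel, the deviation from flatness at the interparticle scale, and the estimation error. On an LICQ set the middle part is $O(r_N)$.

### 5.2 Convergence Guarantees

**Theorem 1 (Diameter bound).** *There are $C,N_0$, depending only on $p,k,\tau,\kappa$, with the following property. Let Assumptions 1 and 2 hold, with $N\ge N_0$ and $n^\beta\ge q^4$. Then, with probability at least $1-1/N$,*
$$\|\rho_t-\Pi\|_{\rm TV}\le C\Delta\qquad\text{for all }t\text{ with }H+3\log^2N\le t\le N^2 .$$
*Moreover, $H\le1+\sigma^{-1}\sup_xd_\Sigma(x,E_1)$.*

*Proof sketch.* A packing argument bounds the total weight, so a particle with neighbor distance $\varepsilon$ has at least $cn^\beta(\varepsilon/\sigma)^\tau$ expected children. A local law of large numbers shows that every populated spot carries enough weight to populate everything one hop away. Inside the populated set, the density relative to $\pi$ evolves approximately by taking the power $1-\beta$ and applying $K$. The power contracts the $L^1$ error, and a Markov kernel cannot increase it. ∎

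At these times, generation $t$ can be coupled with $N$ independent draws from $\Pi$ so that the expected fraction of mismatches is at most $C\Delta+1/N$. The bias $\|\Pi K-\Pi\|_{\rm TV}$ is multiplied by a local constant, where a perturbation bound for a single chain would multiply it by a mixing time.

The particle requirement is necessary for this conclusion up to logarithms. For $t\ge2$, the density $\rho_t$ is a mixture of $N$ kernels, so it puts mass $3/4$ on a set of volume $CN\sigma^p$. Hence $\|\rho_t-\Pi\|_{\rm TV}\ge3/4-Cn$.

### 5.3 The Exact Speed

Now fix an LICQ set, a target $\Pi$, and an initial law $\nu_0$ with support $A$. Write $A_s=\{x:d_\Sigma(x,A)\le s\}$. We let $\sigma\to0$, with $K$ and $N$ depending on $\sigma$.

**Assumption 3 (Gaussian scaling).** Assumptions 1 and 2 hold with a fixed $\kappa$, and $\|\Pi K-\Pi\|_{\rm TV}\to0$. For each $\eta\in(0,1)$ there is $C_\eta$, independent of $\sigma$, such that
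$$C_\eta^{-1}e^{-(1+\eta)|x-y|^2/(2\sigma^2)}\,\mathbf 1\{|x-y|\le C_\eta^{-1}\}\le\sigma^pK(x,y)\le C_\eta e^{-(1-\eta)|x-y|^2/(2\sigma^2)}.$$
Finally, $N\to\infty$, $\ \log n/\log\log N\to\infty$, and $\sigma\log^5N\to0$.

The conditions on $N$ hold for $N=\lceil\sigma^{-a}\rceil$ with any $a>p$.

**Theorem 2 (Shape theorem).** *Under Assumption 3, let*
$$v=\sigma\sqrt{2(\tau/p)\log(N\sigma^p/S)} .$$
*For every $s>0$,*
$$\big\|\rho_{\lfloor s/v\rfloor}-\Pi(\,\cdot\mid A_s)\big\|_{\rm TV}\longrightarrow0\quad\text{in probability.}$$

*Proof sketch.* Pairs at distance at most $(1-\eta)v$ are hops, which gives the lower bound on the speed. The difficulty in the upper bound is that an isolated particle can have a very large weight. We show that lines of descent outside the populated set die out quickly, so every particle has neighbors within $\sigma\ell^4$. After a negligible initial period, no particle has more than $n^{\beta+o(1)}$ expected children. A first-moment bound then gives the matching speed. ∎

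To compare with other algorithms, let a *resampling rule* be any way of choosing the $N$ parents from the current generation. It may be randomized and may use the entire history, as well as full knowledge of $\Sigma$ and $\Pi$. Children are then drawn from $K$, and generation 1 is as in Algorithm 1.

**Proposition 1 (Speed limit).** *Under Assumption 3, fix $s,\eta>0$. For every resampling rule, with probability tending to one, all particles of generations $t\le s/(\sigma\sqrt{2\log N})$ lie in $A_{s+\eta}$.*

**Corollary 1.** *Under Assumption 3, suppose that $A$ meets every component and that $D=\max_xd_\Sigma(x,A)>0$. Then $\|\rho_{\lfloor s/v\rfloor}-\Pi\|_{\rm TV}\to1-\Pi(A_s)$ in probability, and the limit vanishes exactly when $s\ge D$. In this sense Algorithm 1 mixes in $(1+o(1))D/v$ iterations, and no resampling rule is faster by more than the factor*
$$(1+o(1))\sqrt{\frac{\log N}{\beta\log n}}.$$

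*Proof.* The distance between $\Pi(\cdot\mid A_s)$ and $\Pi$ is $1-\Pi(A_s)$. For $s<D$, the complement of $A_s$ is nonempty and relatively open, so it has positive measure. Apply Theorem 2 and Proposition 1. ∎

For $N=\lceil\sigma^{-a}\rceil$ the factor tends to $\sqrt{a/(\beta(a-p))}$. If $\tau=p$ and $N$ is superpolynomial in $1/\sigma$, MASEM is optimal including the leading constant.

## 6 Examples

Throughout this section $\pi\equiv1$.

**Gaussian Steps Without Correction.** Let $K(x,y)=e^{-|x-y|^2/(2\sigma^2)}/Z(x)$, where $Z$ normalizes over $\Sigma$. Assumption 1 gives $Z\asymp\sigma^p$ and shows that $\log Z$ is $O(1/\sigma)$-Lipschitz. Assumption 2 and the Gaussian bounds follow after enlarging $\kappa$. If $Z_0$ is the same Gaussian integral over $\mathbb R^p$, symmetry gives
$$\|\Pi K-\Pi\|_{\rm TV}\le S^{-1}\int|1-Z/Z_0|\,d\mu .$$
On an LICQ set this tends to zero by dominated convergence, so both theorems apply.

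**A Bottleneck.** Use this kernel on $[-1,0]^p\cup[0,1]^p$, started uniformly on the first cube. The chain is reversible with respect to $Z\mu$, so without resampling its density stays bounded by a constant. For $x,y$ in different cubes, $|x-y|^2\ge|x|^2+|y|^2$. The crossing probability per step is therefore $O(\sigma^p)$, and independent chains need $\Omega(\sigma^{-p})$ steps each. By Theorem 1, MASEM with $\sigma^{-p}\operatorname{polylog}(1/\sigma)$ particles needs $O(1/\sigma)$ steps per particle.

**A Strongly Biased Kernel.** On $[0,1]^p$, take $K(x,y)\propto e^{-|y-x-\sigma e_1|^2/(2\sigma^2)}$. By detailed balance, its stationary density is within constant factors of a multiple of $e^{2x_1/\sigma}$. The chain alone thus concentrates within $O(\sigma)$ of one face. Yet the kernel bounds of Assumptions 2 and 3 hold, and $\|\Pi K-\Pi\|_{\rm TV}=O(\sigma)$, because a translation preserves volume away from the boundary. MASEM converges to the uniform law at the same speed $v$ as without drift.

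**Brownian Rejuvenation.** On a smooth compact submanifold without boundary, let $K$ be Brownian motion run for time $\sigma^2$. The kernel assumptions follow from the Li–Yau heat kernel estimates [16] and the bound $|\nabla\log K|\le C(\sigma^{-1}+d_\Sigma/\sigma^2)$ on each component [17]. Given $N$, choose $\sigma$ so that $n=e^{\sqrt{\log N}}$. By Corollary 1, the total diffusion time simulated per particle is asymptotic to $\sigma^2D/v=N^{-1/p+o(1)}$. Independent copies need a diffusion time bounded away from zero, however many there are.

## 7 Conclusion & Future Work

**Summary.** Nearest-neighbor resampling turns a local kernel into a sampler whose iteration count is governed by distance. The kernel only has to move particles somewhat farther than their spacing, and to preserve the target approximately over one step.

**Limitations.** The gain is in parallel time and in cost per sample, and we claim no reduction in the total work for a single sample. The requirement $N\gtrsim S/\sigma^p$ is exponential in the intrinsic dimension, and our logarithmic exponents are too large to guide parameter choices. The kernel must stay on $\Sigma$ and have a density, which excludes the atoms created by Metropolis rejections. Components that are neither initialized nor reachable by hops are not covered.

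**Future Work.** Two regimes remain open: temperatures $\tau>p$, where our packing bound on the total weight fails, and sparse populations with $n=O(1)$.

## Appendix A: Formal Lemmas and Proofs

### A.1 Proof of Lemma 1

Near a feasible point, complete the active constraints by linear functions to a local diffeomorphism. This map and its inverse have Lipschitz derivatives, and it takes a neighborhood in $\Sigma$ onto a convex, relatively open piece of $\mathbb R^{p-j}\times(-\infty,0]^j$ for some $j$. Finitely many such charts cover $\Sigma$, and every sufficiently small ball lies well inside one of them. The charts are bi-Lipschitz, which proves (a).

If $x$ is at distance at least $Cr$ from the faces of its chart, Taylor expansion of the chart and its Jacobian gives $\omega_r(x)=O(r)$. The remaining points have measure $O(r)$, and $\omega_r$ is bounded. This proves (b).

The preimage of the chart segment from $x$ to $y$, parametrized on $[0,1]$, has velocity $y-x+O(|x-y|^2)$. This proves (c).

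For (d), let $d_\Sigma(x,A)=s$ and let $r$ be small. A nearly shortest path from $x$ to $A$ contains a point $z$ with $d_\Sigma(x,z)\le r$ and $d_\Sigma(z,A)\le s-r/2$. By (c), the ball $B(z,r/4)\subset B(x,2r)$ misses the level set. By (a), $x$ is not a density point of that set. The Lebesgue density theorem finishes the proof. ∎

### A.2 One Generation

In A.2 to A.4 we rescale so that $\sigma=1$. Then $S=N/n$ and $\lambda_t=N\rho_t$. We assume the hypotheses of Theorem 1, so $1/\kappa\le S\le N$ and $n\le\kappa N$. Constants $c,C>0$ depend only on $p,k,\tau,\kappa$, and $N$ is large in terms of them. Set
$$\delta=\ell^{-3},\qquad J=\lceil\ell^2\rceil .$$
An event holds *with overwhelming probability* (w.o.p.) if it fails with probability at most $e^{-c\ell^2}$. An intersection of $N^C$ such events again holds w.o.p.

Let $b_t=N/W_t$. Particle $i$ has $o_t^i=b_tw_t^i$ expected children, and
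$$\lambda_{t+1}(y)=b_t\sum_iw_t^iK(X_t^i,y).\tag{1}$$
Since $\sum_io_t^i=N$, the particles outside $B(y,\ell)$ contribute at most $\kappa Ne^{-\ell^2/\kappa}\le1/N$ to (1). Likewise, w.o.p. every particle of generations $t\le N^2$ is within distance $\ell$ of its parent.

**Lemma 2 (Continuity).** *If $|y-y'|\le2\delta$, then*
$$|K(x,y)-K(x,y')|\le C\ell^2|y-y'|K(x,y)+N^{-2},$$
*and the same holds in the first argument. Consequently,*
$$|\lambda_t(y)-\lambda_t(y')|\le C\ell^2|y-y'|\lambda_t(y)+N^{-1}.$$

*Proof.* The first claim is clear if both kernel values are below $N^{-2}$. Otherwise one of the two values of $\psi$ is at least $1/(3\ell)$, so both are at least $1/(4\ell)$. The logarithms of the kernel values then differ by $|1/\psi-1/\psi'|\le16\kappa\ell^2|y-y'|=O(1/\ell)$, which gives the claim. Integrate against $N\nu_{t-1}$ for the last statement. ∎

**Lemma 3 (Packing).** *In any configuration, each point lies in at most $k$ of the balls $B(X^i,\varepsilon^i/2)$. For every index set $I$,*
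$$\sum_{i\in I}w^i\le C|I|^{1-\beta}\,\mu\Big(\bigcup_{i\in I}B(X^i,\varepsilon^i/2)\Big)^\beta .$$
*In particular, $b_t\ge cn^\beta$ for every $t$.*

*Proof.* Suppose $k+1$ of the balls share a point, and let $i$ have the largest radius among them. Then $k$ other particles are strictly closer to $X^i$ than $\varepsilon^i$, a contradiction. By Assumption 1, $\sum_I(\varepsilon^i)^p$ is therefore at most $C$ times the measure of the union. Hölder's inequality gives the displayed bound. Taking all indices yields $W_t\le CN^{1-\beta}S^\beta=CNn^{-\beta}$. ∎

Put $a_0=V_p^{-\beta}\Gamma(k+\beta)/\Gamma(k)$.

**Lemma 4 (Local law).** *Condition on the generations before $t$, and drop the index $t$. Suppose $\lambda\ge m\ge q/4$ on a Borel set $F$, and let $\varphi:\Sigma\to[0,\kappa^2]$ be measurable and vanish off $F$. Put $r=(\ell^2/m)^{1/p}\le\delta$ and $\Lambda=\int_{F^r}\lambda\,d\mu$. Then w.o.p. all particles in $F$ have $\varepsilon^i\le r$, and*
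$$\Big|\sum_i\varphi(X^i)(\varepsilon^i)^\tau-\int_F\varphi\,a\,\lambda^{1-\beta}d\mu\Big|\le C\ell^3m^{-\beta}(\ell+\sqrt\Lambda).$$
*Here $a$ is a function on $F$ with $c\le a\le C$ and $|a-a_0|\le C(\omega_r+\ell^2r+\ell^6/N)$.*

*Proof.* Let $e_i=\min(\varepsilon^i,r)$ and $\Phi=\sum_i\varphi(X^i)e_i^\tau$. Define $a(x)=\lambda(x)^\beta\,\mathbb E[e_1^\tau\mid X^1=x]$, so that $\mathbb E\Phi=\int_F\varphi a\lambda^{1-\beta}d\mu$.

**Step 1: The mean.** Fix $X^1=x\in F$ and $s\le r$, and write $z=V_p\lambda(x)s^p$. The number $Y_z$ of other particles in $B(x,s)$ is binomial. By Lemma 2 and Assumption 1, its mean is $z\vartheta(z)$, where
$$c\le\vartheta\le C,\qquad|\vartheta-1|\le C(\omega_r(x)+\ell^2r+1/N).$$
We have $\varepsilon^1\ge s$ exactly when $Y_z<k$. Therefore
$$a(x)=V_p^{-\beta}\int_0^{V_p\lambda(x)r^p}\beta z^{\beta-1}\,\mathbb P(Y_z<k)\,dz,$$
and the upper limit is at least $V_p\ell^2$. Chernoff's bound gives $\mathbb P(Y_z<k)\le Ce^{-cz}$. Taking $s=r$ and a union bound shows that w.o.p. $e_i=\varepsilon^i$ for all particles in $F$.

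Let $P(z)=\mathbb P(\mathrm{Poisson}(z)<k)$, so that $a_0=V_p^{-\beta}\int_0^\infty\beta z^{\beta-1}P(z)\,dz$. The range $z>V_p\ell^2$ contributes $O(1/N)$ to both integrals. On the remaining range, Le Cam's bound $\|\mathrm{Bin}(M,u)-\mathrm{Poisson}(Mu)\|_{\rm TV}\le Mu^2$ gives
$$\mathbb P(Y_z<k)=P(z\vartheta)+O(\ell^4/N).$$
Finally, $P(Cz)\le P(z\vartheta)\le P(cz)$ and $|P(z\vartheta)-P(z)|\le C|\vartheta-1|e^{-cz}$. Integration proves both claims about $a$.

**Step 2: Adding one point.** Add a point $y$ to any configuration. Its own term in $\Phi$ is at most $Cr^\tau$. An existing $e_i$ can only decrease, and changes only if $|X^i-y|<e_i$.

Consider the affected indices whose old radii satisfy $2^{-j-1}r<e_i\le2^{-j}r$. Their balls $B(X^i,e_i/2)$ lie in $B(y,2^{1-j}r)$ and overlap at most $k$ times. By Assumption 1, there are at most $C$ such indices. Summing over $j\ge0$ shows that $\Phi$ changes by at most $Cr^\tau$. It does not change if $y\notin F^r$.

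**Step 3: Concentration.** Let $\xi_i$ be the change in $\Phi$ when $X^i$ is added to the other $N-1$ points. The $i$-th increment of the Doob martingale of $\Phi$ is
$$\mathbb E[\xi_i\mid X^1,\dots,X^i]-\mathbb E[\xi_i\mid X^1,\dots,X^{i-1}].$$
Since $|\xi_i|\le Cr^\tau\mathbf 1\{X^i\in F^r\}$, the increments are bounded by $R=Cr^\tau$, and their conditional variances sum to at most $V=Cr^{2\tau}\Lambda$. Freedman's inequality [18] bounds the probability of a deviation $u$ by $2\exp(-u^2/(2V+2Ru))$. Take $u=r^\tau\ell(\ell+\sqrt\Lambda)$ and use $r^\tau\le\ell^2m^{-\beta}$. ∎

Fix a maximal $\delta$-separated set $\mathcal N\subset\Sigma$. The balls $B(z,\delta)$, $z\in\mathcal N$, cover $\Sigma$ with overlap at most $C$, and $|\mathcal N|\le N^2$.

If $\lambda_t(z)\ge q/2$, apply Lemma 4 with $F=B(z,\delta)$, $\varphi=\pi^\beta\mathbf 1_F$ and $m=\lambda_t(z)/2$. Lemma 2 justifies this choice and gives $\Lambda\le C\lambda_t(z)\delta^p$. Because $\lambda_t(z)\delta^p\ge\ell^8/2$, the deviation is at most $C/\ell$ times the mean. Hence w.o.p., for all $t\le N^2$ and all such $z$,
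$$c\,\delta^p\lambda_t(z)^{1-\beta}\le\sum_{X_t^i\in B(z,\delta)}w_t^i\le C\delta^p\lambda_t(z)^{1-\beta},\tag{2}$$
and the particles in this sum have $\varepsilon_t^i\le\delta$.

### A.3 Proof of Theorem 1

**Lemma 5 (Propagation).** *W.o.p., for all $t\le N^2$, if $x\in E_t$ and $(x,y)$ is a hop, then $y\in E_{t+1}$. Every pair at distance at most $1$ is a hop. In particular, $\emptyset\ne E_t\subseteq E_{t+1}$.*

*Proof.* Choose $z\in\mathcal N$ within $\delta$ of $x$. By Lemma 2, $\lambda_t(z)\ge q/2$, and $K(\cdot,y)\ge q^2n^{-\beta}/2$ on $B(z,\delta)$. Now (1), (2) and Lemma 3 give
$$\lambda_{t+1}(y)\ge cn^\beta\cdot\delta^p\cdot q^2n^{-\beta}=c\,\ell^8q\ge q .$$
The second statement follows from $q^2n^{-\beta}\le q^{-2}\le1/\kappa$. The set $E_1$ is nonempty because $\lambda_1$ has average $n\ge q$. ∎

The global normalization $b_t$ is random and depends on distant regions. We remove it by defining
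$$n_1=n,\qquad n_{t+1}=a_0b_tn_t^{1-\beta}.\tag{3}$$
The number $n_t$ is known before generation $t$ is drawn. Lemma 3 and induction give $n_t\ge cn$. On the event (2), we have $W_t\ge c\delta^p$, so $a_0b_t\le N^3$ and $n_t\le N^{3/\beta}$.

**Lemma 6 (Relaxation).** *W.o.p., for all $2J<t\le N^2$ and all Borel $F$ with $\mu(F)>0$ and $F^{\ell^4}\subseteq E_{t-2J}$,*
$$\frac{n_t}{n}\le\frac{CS}{\mu(F)},\qquad\int_F\Big|\rho_t-\frac{n_t}{n}\,\frac{\pi}{S}\Big|\,d\mu\le C\,\frac{n_t}{n}\,\Delta .$$

*Proof.* For $0\le j\le2J$, put $t_j=t-2J+j$ and $F_j=F^{(2J-j)(\ell+1)}$. If $y\in F_{j+1}$, then $B(y,\ell+1)\subseteq F_j\subseteq E_{t_j}$.

**Step 1: Constant-factor bounds.** Suppose $B=B(y,\ell+1)\subseteq E_s$. We claim that
$$c\,\inf_B(\lambda_s/n_s)^{1-\beta}\le\frac{\lambda_{s+1}(y)}{n_{s+1}}\le C\,\sup_B(\lambda_s/n_s)^{1-\beta}.\tag{4}$$
For the lower bound, sum (2) over the at least $c\delta^{-p}$ net points in $B(y,1/2)$. Their balls have bounded overlap, and $K(\cdot,y)\ge1/\kappa$ on them.

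For the upper bound, the particles outside $B(y,\ell)$ contribute less than half of (1), since $\lambda_{s+1}(y)\ge q$. Cover the rest by net balls centered in $B$. Use (2) together with $\sum_z\delta^p\sup_{B(z,\delta)}K(\cdot,y)\le C$, which follows from Assumptions 1 and 2. In both cases, division by (3) gives (4).

Let $u_j=\sup_{F_j}|\log(\lambda_{t_j}/n_{t_j})|$. Since $q\le\lambda_{t_0}\le\kappa N$ on $F_0$, we have $u_0\le C\ell$. By (4), $u_{j+1}\le(1-\beta)u_j+C$. Hence there is a constant $C_1$ such that
$$C_1^{-1}\le\lambda_{t_j}/n_{t_j}\le C_1\quad\text{on }F_j,\qquad J\le j\le2J.\tag{5}$$
As $\int\lambda_t\,d\mu=nS$, this proves the first assertion.

**Step 2: An approximate recursion.** Put $f_s=\lambda_s/(n_s\pi)$. Call $y$ *regular at time $s$* if $C_1^{-1}\le\lambda_s/n_s\le C_1$ on $B(y,\ell+1)$. This is determined before generation $s$ is drawn.

For regular $y$, apply Lemma 4 to the set $B(y,\ell)$, with $\varphi=\pi^\beta K(\cdot,y)$ on that set and $m=n_s/(\kappa C_1)$. Since $n_s\ge cn$, we have $m\ge q/4$ and $r\le r_N$. Also $\Lambda\le Cn_s\ell^p$. Multiply the conclusion by $b_s/n_{s+1}=1/(a_0n_s^{1-\beta})$ and use (1). W.o.p.,
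$$\Big|f_{s+1}(y)\pi(y)-\int_{B(y,\ell)}f_s^{1-\beta}\pi K(\cdot,y)\,d\mu\Big|\le C\int\omega_{r_N}K(\cdot,y)\,d\mu+C\zeta .\tag{6}$$
Here $\zeta$ absorbs the terms $\ell^2r_N$, $\ell^6/N$, $\ell^4/n$ and $\ell^{3+p/2}n^{-1/2}$.

By Fubini's theorem and Markov's inequality, w.o.p. for every $s\le N^2$, the regular points at which (6) fails have measure at most $S/N$. This event does not depend on $F$.

**Step 3: Contraction.** By concavity, there is a constant $\theta<1$ such that $|f^{1-\beta}-1|\le\theta|f-1|$ for all $f\ge1/(\kappa C_1)$. Let $J\le j<2J$ and $s=t_j$. By (5), every $y\in F_{j+1}$ is regular at time $s$. Outside the exceptional set, (6) and the tail bound on $K$ yield
$$|f_{s+1}(y)-1|\pi(y)\le\theta\int_{F_j}|f_s-1|\pi K(\cdot,y)\,d\mu+\Big|\int\pi K(\cdot,y)\,d\mu-\pi(y)\Big|+C\int\omega_{r_N}K(\cdot,y)\,d\mu+C\zeta .$$
On the exceptional set, the left side is at most $C$ by (5). Integrate over $y\in F_{j+1}$ and use $\int K(x,y)\mu(dy)=1$. The errors $\mathcal E_j=\int_{F_j}|f_{t_j}-1|\pi\,d\mu$ then satisfy
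$$\mathcal E_{j+1}\le\theta\mathcal E_j+CS\Delta,\qquad\mathcal E_J\le CS .$$
Since $\theta^J\le\zeta$, we obtain $\mathcal E_{2J}\le CS\Delta$. The identity $\rho_t=(n_t/n)f_t\pi/S$ gives the second assertion. ∎

*Proof of Theorem 1.* By Lemma 5, $E_{H+1}=\Sigma$. For $t\ge H+3\ell^2\ge H+1+2J$, apply Lemma 6 with $F=\Sigma$. It shows that $\rho_t$ is within $C\Delta$ in $L^1$ of $(n_t/n)\Pi$. Comparing total masses gives $|n_t/n-1|\le C\Delta$, and the total variation bound follows. The bound on $H$ follows by cutting nearly shortest paths into pieces of length at most $\sigma$. ∎

### A.4 Lines of Descent

**Lemma 7 (No isolated particles).** *W.o.p., $\varepsilon_t^i\le\ell^4$ for all $i$ and all $J<t\le N^2$.*

*Proof.* Call particle $i$ of generation $s$ *faint* if $X_s^i\notin E_s\cup E_{s+1}$. This is determined once generation $s$ is drawn. By (1) and $K(x,x)\ge1/\kappa$, a faint particle has $o_s^i\le\kappa q$. Lemma 3 then gives $(\varepsilon_s^i)^\tau\le Cqn^{-\beta}\le Cq^{-3}$. Since $\tau\le p$, also $(\varepsilon_s^i)^p\le Cq^{-3}\le\delta^p$.

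Condition on the earlier generations, on the parent of particle $i$, and on its position $x$. To be faint, it needs $\lambda_s(x)<q$ and another particle within distance $(Cq^{-3})^{1/p}$. By Lemma 2, this has probability at most $Cq\cdot q^{-3}$.

Thus each faint particle has at most $\kappa q\cdot Cq^{-2}\le1/e$ faint children in conditional expectation. The expected number of lines of $J$ consecutive faint particles starting in a given generation is at most $Ne^{-(J-1)}$. W.o.p. no such line occurs up to time $N^2$.

Every particle of generation $t>J$ therefore has a non-faint ancestor in one of the previous $J$ generations. That ancestor is within distance $J\ell$, and its position lies in $E_t$ by Lemma 5. By (2) and the sentence following it, at least $k+1$ particles of generation $t$ lie within $3\delta$ of any point of $E_t$. Hence $\varepsilon_t^i\le J\ell+3\delta\le\ell^4$. ∎

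**Lemma 8 (First moment).** *Consider any resampling rule. Let $o_t^i$ be the expected number of children of particle $i$, given the history through generation $t$. Suppose that $\int e^{\alpha|x-y|^2}K(x,y)\mu(dy)\le M_\alpha$ for all $x$, where $\alpha>0$. Fix $t_0$ and $b\ge1$. With probability at least $1-1/N$, for every $j$, every line of descent $x_0,\dots,x_j$ starting in generation $t_0$ whose first $j$ members have $o\le b$ satisfies*
$$\sum_{i<j}|x_{i+1}-x_i|\le\sqrt{j\big(2\ell+j\log(bM_\alpha)\big)/\alpha}.$$

*Proof.* Let $Z_j$ be the sum, over these lines, of $(bM_\alpha)^{-j}\exp(\alpha\sum_{i<j}|x_{i+1}-x_i|^2)$. This is a nonnegative supermartingale with $Z_0=N$. With probability at least $1-1/N$, it never exceeds $N^2$. Bound each summand by $N^2$, take logarithms, and apply Cauchy–Schwarz. ∎

### A.5 Proofs of Proposition 1 and Theorem 2

We return to the original units, so the lengths in Lemmas 5 to 8 are multiplied by $\sigma$. Constants may now depend on $\Sigma$. Assumption 3 gives $\ell=n^{o(1)}$. Hence $n^\beta\ge q^4$ eventually, and $\Delta\to0$ by Lemma 1(b). All times below are $O(1/\sigma)$, hence less than $N^2$.

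For each $\alpha<1/2$, the constant $M_\alpha$ can be chosen independently of $\sigma$. Under any resampling rule, w.o.p. all steps have length at most $\sigma\ell\to0$. By Lemma 1(c), the intrinsic distance traveled by a line of descent is then at most $1+o(1)$ times the sum of its step lengths. Generation 1 lies within $\sigma\ell$ of $A$.

*Proof of Proposition 1.* Apply Lemma 8 with $t_0=1$ and $b=N$, which covers every line. For $j\le s/(\sigma\sqrt{2\ell})$, the length bound is at most $s/\sqrt{2\alpha}+o(1)$. Choose $\alpha$ close to $1/2$. ∎

*Proof of Theorem 2.* Let $t=\lfloor s/v\rfloor$ and fix $0<\eta<s/4$. All statements below hold with probability tending to one.

**Step 1: The front moves at least at speed $v$.** For each $r>0$, compactness gives $\inf_{x\in A}\nu_0(B(x,r))>0$. For small $\sigma$, the $\rho_1$-mass of $B(x,2r)$ is therefore bounded below uniformly in $x\in A$. Since $q/n\to0$, each such ball meets $E_1$. Thus $\sup_{x\in A}d_\Sigma(x,E_1)\to0$.

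Fix $\xi\in(0,1)$ and note that $v\to0$. If $|x-y|\le(1-\xi)v$, Assumption 3 gives, for small $\sigma$,
$$\sigma^pK(x,y)\ge C_\xi^{-1}n^{-\beta(1+\xi)(1-\xi)^2}\ge C_\xi^{-1}n^{-\beta(1-\xi)}\ge q^2n^{-\beta}.$$
So $(x,y)$ is a hop. Taking $\xi$ small and using $Jv\to0$, Lemma 5 yields $A_{s-\eta/2}\subseteq E_{t-2J}$.

Since $\sigma\ell^4\to0$, Lemma 6 applies to $F=A_{s-\eta}\supseteq A_{s/2}$. Put $\gamma=n_t/n$. Using also (3) and $n_{t-1}\ge cn$, we obtain a constant $C_s$, independent of $\eta$, with
$$\gamma\le C_s,\qquad b_{t-1}\le C_sn^\beta,\qquad\int_{A_{s-\eta}}|\rho_t-\gamma\pi/S|\,d\mu\le C_s\Delta .\tag{7}$$

**Step 2: The front moves at most at speed $v$.** Let $t_*=\lceil1/(\sigma\ell)\rceil$. By Lemma 8 with $b=N$, every line travels at most $C\sigma t_*\sqrt\ell=o(1)$ up to generation $t_*$.

Fix $x_*\in E_1$. For $j\ge t_*$, hops of length $\sigma$ show that $E_{j-2J}$ contains $B(x_*,1/(2\ell))$. Because $\sigma\ell^5\to0$, Lemma 6 applies to $B(x_*,1/(4\ell))$ and gives $n_j\le C\ell^pn$. By (3), $b_j\le C\ell^pn^\beta$ for $t_*\le j\le t$. Lemma 7 now gives
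$$o_j^i\le C\ell^{5p}n^\beta=n^{\beta+o(1)}\qquad(t_*\le j\le t).$$
Apply Lemma 8 from generation $t_*$, with this value of $b$. Every line travels at most
$$\sigma\sqrt{t\big(2\ell+t(\beta+o(1))\log n\big)/\alpha}=\frac{s}{\sqrt{2\alpha}}+o(1)$$
up to generation $t$. With $\alpha$ close to $1/2$, all particles through generation $t$ lie in $A_{s+\eta}$.

**Step 3: The front carries little mass.** Consider the particles of generation $t-1$ outside $A_{s-2\eta}$. By Step 2 and Lemma 7, their balls $B(X^i,\varepsilon^i/2)$ lie in the shell $U_\eta=A_{s+2\eta}\setminus A_{s-3\eta}$. Lemma 3 and (7) give
$$\nu_{t-1}(\Sigma\setminus A_{s-2\eta})\le\frac{b_{t-1}}N\cdot CN^{1-\beta}\Big(\frac{\mu(U_\eta)}{\sigma^p}\Big)^\beta\le C_s\Big(\frac{\mu(U_\eta)}S\Big)^\beta,$$
after enlarging $C_s$. One kernel step from $A_{s-2\eta}$ leaves $A_{s-\eta}$ with probability $o(1)$. The same bound, plus $o(1)$, therefore holds for $\rho_t(\Sigma\setminus A_{s-\eta})$.

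**Step 4: Conclusion.** Combining Step 3 with (7),
$$\int\big|\rho_t-\gamma\mathbf 1_{A_s}\pi/S\big|\,d\mu\le C_s\big(\mu(U_\eta)/S\big)^\beta+C_s\Pi(U_\eta)+o(1).$$
By Lemma 1(d), $\mu(U_\eta)\to0$ as $\eta\to0$. The left side does not depend on $\eta$, so it tends to zero in probability. Comparing total masses gives $\gamma\,\Pi(A_s)\to1$, and the theorem follows. ∎
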